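# A Square-Root Law for Group-Level Influence Maximization on Homogeneous Reciprocal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many past outbreaks are needed to choose seed groups under a budget, when each outbreak reveals only the final number of infected individuals in each of $m$ groups. We work in the independent cascade model with unobserved spontaneous seeding at constant rates. The groups are homogeneous, and each individual has many weak ties of bounded total weight. For reciprocal ties we prove a square-root law: after an observable rescaling, the influence matrix between the groups is close to the square root of the covariance matrix of their counts. For groups of comparable size, it follows that $O(\varepsilon^{-2}m\log m)$ outbreaks suffice to predict the gain of every seed-group set within a factor $1\pm\varepsilon$, and to find a $(1-1/e-\varepsilon)$-approximation in polynomial time. This number does not depend on the population. It is optimal for prediction, and its dependence on $m$ is optimal for any constant approximation ratio. Without reciprocity, any constant ratio requires $\Omega(N^2)$ outbreaks in the worst case, even with a constant number of groups of size $N$.

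## 1 Introduction

Influence maximization asks which seeds to infect so that a cascade reaches as many individuals as possible [10]. Yan et al. [18] observed that campaigns are bought for groups, and that the network between individuals is seldom known. They proposed to infer the influence between groups from the association of their final infection statuses in past outbreaks, and then to select seed groups under a budget.

Their approximation guarantee concerns the spread function built from the inferred graph. It does not show that the selected groups are good for the cascade that produced the data. There are three obstacles to such a result. (1) The mean infection ratios give $m$ equations for about $m^2$ unknowns. (2) Association mixes direct influence, indirect influence and common causes. (3) A large group has nearly the same infection ratio in every outbreak, so further outbreaks might reveal very little.

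We show that the outcome depends on whether influence is *reciprocal*, meaning that each tie transmits with the same probability in both directions. Throughout, individuals also become infected spontaneously, at unknown constant rates, both in the past and during the campaign. The objective is the *gain*, the expected number of additional infections. Our positive results need homogeneous groups and many weak ties of bounded total weight (Definition 1).

- **A square-root law (Theorem 1).** On a reciprocal network, the influence matrix $R$ satisfies $BR\approx(B\Sigma)^{1/2}$. Here $\Sigma$ is the normalized covariance of the counts, and $B$ holds the odds of infection. The network may be sparse, supercritical and full of short cycles.
- **An algorithm (Theorem 2).** On such a network with groups of comparable size, the counts from $O(\varepsilon^{-2}m\log m)$ outbreaks give a $(1-1/e-\varepsilon)$-approximation to the best true gain, for all costs and budgets.
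- **Two lower bounds (Theorems 3 and 4).** For every constant ratio, there are reciprocal instances that need $\Omega(m\log m)$ outbreaks. There are also directed instances, with a constant number of groups of size $N$, that need $\Omega(N^2)$. Both bounds hold even if every individual's final status is recorded.

Section 2 discusses earlier work. Section 3 gives the model and the square-root law, and Sect. 4 the algorithm. Section 5 proves the lower bounds, and Sect. 6 concludes.

## 2 Related Work

The closest work falls into three areas: (1) group-level influence, (2) influence maximization from samples, and (3) inference from final sizes and covariances.

*Group-level influence* was modeled by Mehmood et al. [11], who need the individual network, and by Yan et al. [18], whose problem we take up. For the budget constraint we use Sviridenko's algorithm [16]. It gives a $(1-1/e)$-approximation for any nonnegative monotone submodular function on $m$ elements, with $O(m^5)$ evaluations.

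*Influence maximization from samples* has guarantees for richer data. Narasimhan et al. [12] observe the seeds and the final statuses. Balkanski et al. [2] observe seed sets and their spread on stochastic block models. Zhang et al. [19] observe the seeds and the first round of infections, and use a number of cascades polynomial in the population. Hoffmann and Caramanis [9] learn trees from individual final statuses. We observe no seeds, times or individuals.

*Inference from final sizes* is a classical difficulty in epidemiology. Britton [7] showed that the final sizes of one multitype outbreak do not determine the contact rates, or even the reproduction number. Bizzotto et al. [5] bound the outcome when the rates are partly known. Central limit theorems for a fixed number of fully mixed groups are in [4,13]. In signal processing, Shafipour et al. [15] recover a positive semidefinite linear filter from its input and output covariances by a matrix square root. These two ingredients suggest our law for fixed $m$ and infinite groups. Our contribution is a finite bound that also holds on sparse networks, the optimal number of outbreaks, and the directed lower bound. We know of no earlier guarantee for influence maximization from final counts alone.

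## 3 Group-Level Influence Propagation Model

A set $V$ of $n$ individuals is divided into $m\ge2$ groups $M_i$ of sizes $n_i$. Put $\mu=n/\min_i n_i$, so that $\mu=O(m)$ for groups of comparable size. Write $f(t)=1-e^{-t}$. Functions are applied to vectors entrywise.

In an outbreak, each member of $M_i$ is independently a seed with probability $f(h_i)$. Each infected $u$ then has one independent chance to infect each other individual $v$, with probability $f(w_{uv})$. Until Sect. 5 the network is reciprocal: $w_{uv}=w_{vu}$, with $w_{vv}=0$. Let $w(v,K)=\sum_{u\in K}w_{uv}$.

**Definition 1.** Let $L\ge1$ and $0<\eta\le1/2$. The network is *$(L,\eta)$-homogeneous* if all $h_i\in[1/L,L]$ and there is a nonnegative $m\times m$ matrix $\Lambda$, with row sums at most $L$ and $n_i\Lambda_{ij}=n_j\Lambda_{ji}$, such that
$$|w(v,M_j)-\Lambda_{ij}|\le\eta\Lambda_{ij},\qquad w_{uv}\le\eta^2\Lambda_{ij}\qquad(v\in M_i,\ u\in M_j).$$

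The displayed conditions hold with $\eta=(\min_i n_i-1)^{-1/2}$ for *fully mixed* groups, where $w_{uv}$ depends only on the groups of $u$ and $v$. They also hold on any graph in which each member of $M_i$ has $d_{ij}$ ties of a common weight to $M_j$, provided every nonzero $d_{ij}$ is at least $\eta^{-2}$.

Let $X_v\in\{0,1\}$ be the final status of $v$, and let $\bar X_i$ be its average over $M_i$. The data are $\kappa$ independent copies of $\bar X$. The learner knows $L$ and the group sizes, but not $h$, $w$ or $\Lambda$.

Selecting $M_j$ has a known cost. It gives each member of $M_j$ an extra chance $f(s_j)$ of being a seed, where $s_j\in[0,L]$ is known. For a set $S$ of groups, let $s(S)$ have entries $s_j$ on $S$ and $0$ elsewhere. The campaign thus replaces $h$ by $h+s(S)$. Let $\sigma(S)$ be the expected number of infected individuals. We maximize the gain $g(S)=\sigma(S)-\sigma(\emptyset)$ within a budget. An approximation ratio for $g$ implies the same ratio for $\sigma$.

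**Table 1.** Notations

| Symbol | Description |
|---|---|
| $\langle y,z\rangle$ | The weighted inner product $\sum_i n_iy_iz_i$ |
| $\Vert y\Vert_2$, $\Vert y\Vert_\infty$ | Its norm and the maximum norm; for matrices, the induced norms |
| $\lvert\cdot\rvert$ | The unweighted Euclidean or spectral norm, or the size of a set |
| $\Sigma$ | The matrix with entries $n_j\operatorname{Cov}(\bar X_i,\bar X_j)$ |
| $c$, $C$ | Positive constants, depending only on $L$ in Sects. 3 and 4 |

For vectors and matrices, $O(\cdot)$ refers to $\|\cdot\|_\infty$. Self-adjointness refers to $\langle\cdot,\cdot\rangle$. Both $\Lambda$ and $\Sigma$ are self-adjoint, and a self-adjoint matrix satisfies $\|\cdot\|_2\le\|\cdot\|_\infty$.

### 3.1 Mean Propagation Between Groups

By Brouwer's theorem, $x=f(h+\Lambda x)$ has a solution in $[0,1]^m$. Define
$$a=h+\Lambda x,\qquad b_i=\frac{x_i}{1-x_i}=e^{a_i}-1,\qquad B=\operatorname{diag}(b),\qquad H=\operatorname{diag}(e^{a})-\Lambda .$$
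Since $1/L\le a_i\le2L$, we have $c\le x_i\le1-c$.

**Lemma 1.** *From any $z^0\ge0$, the iteration $z^{k+1}=f(h+\Lambda z^k)$ satisfies $\|z^k-x\|_\infty\le C(1-c)^k\|z^0-x\|_\infty$. In particular $x$ is unique. Moreover $H^{-1}\mathbf 1\ge c\mathbf 1$, $\langle y,Hy\rangle\ge c\|y\|_2^2$, and*
$$\|(H+\mathrm itB)^{-1}\|_\infty\le C/(1+|t|)\qquad(t\in\mathbb R).$$

*Proof.* Concavity of $f$ gives
$$|f(t)-x_i|\le (x_i/a_i)\,|t-a_i|\qquad(t\ge0).\tag{1}$$
The matrix $\Lambda_*=\operatorname{diag}(x_i/a_i)\Lambda$ satisfies $(\Lambda_*x)_i=(1-h_i/a_i)x_i\le(1-c)x_i$. Hence $\|\Lambda_*^k\|_\infty\le C(1-c)^k$, and the first claim follows.

Let $E$ be a complex diagonal matrix with $|E_{ii}|\ge e^{a_i}$. Since $e^{-a_i}\le x_i/a_i$, the series $(E-\Lambda)^{-1}=\sum_k(E^{-1}\Lambda)^kE^{-1}$ converges and has norm at most $C\|E^{-1}\|_\infty$. This gives the bounds on $H^{-1}\mathbf 1$ and $(H+\mathrm itB)^{-1}$. It also shows that $H+tI$ is invertible for $t\ge0$. So the eigenvalues of the self-adjoint matrix $H$ are positive, and at least $1/\|H^{-1}\|_\infty$. ∎

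### 3.2 Fluctuations of an Outbreak

We use the standard percolation form of a reciprocal cascade. Each individual has a seed coin, and each unordered pair has a tie coin that is open with probability $f(w_{uv})$. An individual is infected exactly when its component contains a seed.

Let $U(v)$ be the component of $v$ if it is uninfected, and $\emptyset$ otherwise. Conditioning on the ties gives
$$\Pr(|U(v)|\ge k)\le e^{-k/L}.\tag{2}$$
Also, $u\in U(v)$ if and only if $v\in U(u)$, and then $U(u)=U(v)$. So for any numbers $\phi_u$,
$$\sum_v\sum_{u\in U(v)}\phi_u=\sum_u|U(u)|\phi_u,\qquad \sum_v\Big(\sum_{u\in U(v)}\phi_u\Big)^2\le\sum_u|U(u)|^2\phi_u^2.\tag{3}$$
For a function $F$ of the statuses, let $D_vF=F(X+\mathbf 1_{U(v)})-F(X)$. This is the effect of one more seed at $v$.

**Lemma 2.** *For functions $F,G$ of the statuses and $k>0$,*
$$\operatorname{Var}F\le C\sum_v\mathbb E(D_vF)^2,\tag{4}$$
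$$|\operatorname{Cov}(F,G)|\le Ck\sum_v\mathbb E|D_vF|+C\Big(\sum_v\mathbb E(D_vF)^2\Big)^{1/2}\Big(\sum_v\mathbb E\big[(D_vG)^2;|D_vG|>k\big]\Big)^{1/2}.\tag{5}$$
*If $F=\sum_v y_v(X_v-\mathbb EX_v)$ with $\sum_v y_v^2\le1$, then $\|F\|_{L^p}\le Cp^2$ for all $p\ge2$.*

*Proof.* Let coin $e$ be open with probability $p_e$. Let $\partial_eF$ be the value of $F$ with $e$ open minus its value with $e$ closed.

Opening a closed coin has an effect only if it seeds an uninfected $v$ or ties such a $v$ to an infected individual. The effect is then $D_vF$. The coins at $v$ have total probability at most $1+2L$. So for $\varphi\ge0$ with $\varphi(0)=0$,
$$\sum_ep_e(1-p_e)\,\mathbb E\varphi(\partial_eF)=\sum_ep_e\,\mathbb E[\varphi(\partial_eF);e\text{ closed}]\le C\sum_v\mathbb E\varphi(D_vF).$$
Revealing the coins in a fixed order gives the martingale decomposition
$$\operatorname{Cov}(F,G)=\sum_ep_e(1-p_e)\,\mathbb E\big[\mathbb E(\partial_eF\mid\text{earlier coins})\,\partial_eG\big].$$
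Taking $G=F$ gives (4), a form of the Efron–Stein inequality. For (5), split according to whether $|\partial_eG|\le k$, and apply Cauchy–Schwarz to the remaining part.

For the moments we iterate (4), a standard device (see [6]). Put $Y=\sum_v(D_vF)^2$. By (2) and (3), $\|Y\|_{L^p}\le Cp^2$, and so $\|F\|_{L^2}\le C$. Distinguishing whether $|D_vF|\le|F|/p$, we get
$$\big|D_v|F|^p\big|\le p\,|D_vF|\,\big(e|F|^{p-1}+(2p)^{p-1}Y^{(p-1)/2}\big).$$
Let $t=\|F\|_{L^{2p}}$. Applying (4) to $|F|^p$ and using Hölder's inequality,
$$t^{2p}\le\|F\|_{L^p}^{2p}+Cp^4t^{2p-2}+(Cp^2)^{2p}.$$
Hence $t\le\max(Cp^2,\,2\|F\|_{L^p})$. Induction over powers of two finishes the proof. ∎

For $v\in M_i$, define
$$A_v=h_i+\sum_uw_{uv}X_u,\qquad Z_v=(1-X_v)e^{A_v}.$$
Both are at most $C$. The first two identities below are cases of Ball's Wald identity [3].

**Lemma 3.** *We have $\mathbb EZ_v=1$, and $\operatorname{Cov}(Z_u,Z_v)=0$ for $u\ne v$. Moreover,*
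$$\mathbb ED_vZ_u=-\mathbf 1\{u=v\},\qquad \operatorname{Cov}(Z_v,F)=-\mathbb E[(e^{A_v}-1)D_vF].\tag{6}$$

*Proof.* Let $X^v$ be the outcome when $v$ is deleted, with $X^v_v=0$. Condition on all coins not at $v$, and on the ties from $v$ to individuals uninfected in $X^v$. Let $K$ consist of $v$ and the components that these ties join to it. Put $A=A_v(X^v)$ and $\Delta=F(X^v+\mathbf 1_K)-F(X^v)$.

With conditional probability $e^{-A}$, the individual $v$ escapes, $X=X^v$ and $U(v)=K$. Otherwise $X=X^v+\mathbf 1_K$. Therefore $\mathbb E[Z_vF(X)]=\mathbb EF(X^v)$.

Taking $F=1$ gives $\mathbb EZ_v=1$ on every network. Taking $F=Z_u$ then gives $\mathbb EZ_uZ_v=1$. Both sides of the second identity in (6) equal $-\mathbb E[(1-e^{-A})\Delta]$.

Finally, give $v$ its own rate $h_v$. Differentiating the probability of its seed coin gives
$$\partial\,\mathbb EF/\partial h_v=\mathbb ED_vF\tag{7}$$
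for fixed $F$. Differentiating $\mathbb EZ_u=1$ therefore yields $\mathbf 1\{u=v\}+\mathbb ED_vZ_u=0$. ∎

Let $\bar Z_i$ be the average of $Z_v$ over $M_i$, and put $r=\bar Z+H\bar X$. The next lemma says that $r$ hardly responds to new seeds.

**Lemma 4.** *For $v\in M_i$ we have $\|A_v-a_i\|_{L^2}\le C\eta$. For every $i$,*
$$\sum_v\mathbb E|D_vr_i|\le C\eta,\qquad\sum_v\mathbb E(D_vr_i)^2\le C/n_i.$$

*Proof.* Lemma 2 gives $\operatorname{Var}A_v\le C\sum_uw_{uv}^2\le C\eta^2$. So $\mathbb EZ_v=1$ implies $\mathbb EX_v=f(\mathbb EA_v)+O(\eta)$.

Let $\Delta\le C$ be the maximum of $|\mathbb EX_v-x_i|/x_i$ over all $i$ and $v\in M_i$. Definition 1 gives $|\mathbb EA_v-a_i|\le\Delta(\Lambda x)_i+C\eta$. By (1), $\Delta\le(1-c)\Delta+C\eta$. Thus $\Delta\le C\eta$, which proves the first claim.

Fix $i$, and set $\lambda_u=\Lambda_{ji}$ for $u\in M_j$. Then $\sum_u\lambda_u\le Ln_i$ and
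$$n_ir_i=\sum_{v\in M_i}(Z_v+e^{a_i}X_v)-\sum_u\lambda_uX_u .$$
Suppose an uninfected component $K$ becomes infected. The term $Z_v+e^{a_i}X_v$ changes by $Z_v(e^{w(v,K)}-1)$ if $v\notin K$, and by $e^{a_i}-e^{A_v}$ if $v\in K$. Since $w(v,K)\le\min(2L,L\eta^2|K|)$, in both cases the change is
$$Z_vw(v,K)+O\big(\eta^2|K|\,w(v,K)\big)+\mathbf 1\{v\in K\}\,O\big(|A_v-a_i|+\eta^2|K|\big).$$
Put $\nu_u=\lambda_u+\mathbf 1\{u\in M_i\}$. Summing over $v\in M_i$, the change in $n_ir_i$ is at most $C\sum_{u\in K}\phi_u$ in absolute value, where
$$\phi_u=\Big|\sum_{v\in M_i}w_{uv}Z_v-\lambda_u\Big|+\eta^2|U(u)|\nu_u+\mathbf 1\{u\in M_i\}|A_u-a_i| .$$
By Lemma 3, $\sum_{v\in M_i}w_{uv}Z_v$ has mean within $\eta\lambda_u$ of $\lambda_u$. Its variance is at most $C\sum_{v\in M_i}w_{uv}^2\le C\eta^2\lambda_u^2$. Hence $\|\phi_u\|_{L^2}\le C\eta\nu_u$. Now (2), (3) and $\sum_u\nu_u\le Cn_i$ give the first sum bound.

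The change in $n_ir_i$ is also at most $C\sum_{u\in K}\nu_u$ in absolute value. Since $\sum_u\nu_u^2\le Cn_i$, (2) and (3) give the second. ∎

### 3.3 From Association to Influence

The *influence matrix* $R$ has entries
$$R_{ij}=\frac1{n_i}\sum_{v\in M_i}\mathbb E|U(v)\cap M_j| .$$
This is the expected number of additional infections in $M_j$ caused by seeding a random member of $M_i$. Matrix square roots below are principal.

**Theorem 1.** *Let the network be reciprocal and $(L,\eta)$-homogeneous, and let $\eta\log(\mu/\eta)\le\delta\le c$. Then $R=H^{-1}+O(\eta)$, and*
$$R=B^{-1}(B\Sigma)^{1/2}+O(\delta).$$
*The same holds with $B$ replaced by any diagonal matrix $\hat B=B+O(\delta)$.*

*Proof.* Fix $y$ with $\|y\|_\infty\le1$, and write $y_v=y_i$ for $v\in M_i$. Put $G=\langle y,\bar X\rangle$. By the symmetry of $U$,
$$(Ry)_i=\frac1{n_i}\sum_{v\in M_i}\mathbb ED_vG=\sum_vy_v\,\mathbb ED_v\bar X_i .$$
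Since $H\bar X=r-\bar Z$, Lemmas 3 and 4 give $HRy=y+O(\eta)$. This proves the first claim.

Next, $(H\Sigma y)_i=\operatorname{Cov}(r_i,G)-\operatorname{Cov}(\bar Z_i,G)$. We have $|D_vG|\le|U(v)|$. So (2), (6) and Lemma 4 give
$$-\operatorname{Cov}(\bar Z_i,G)=b_i(Ry)_i+O(\eta).$$
By (2), (5) and Lemma 4,
$$|\operatorname{Cov}(r_i,G)|\le Ck\eta+C\sqrt\mu\,e^{-ck},$$
which is $O(\delta)$ for $k=C\log(\mu/\eta)$. Thus $H\Sigma=BH^{-1}+O(\delta)$.

Put $T=HB^{-1}$. Then $\hat B\Sigma=T^{-2}+O(\delta)$, and for small $\delta$ its inverse is $Y=T^2+O(\delta)$. Both $T$ and $Y$ are similar to positive definite matrices, so
$$Y^{-1/2}-T^{-1}=\frac2\pi\int_0^\infty\big[(Y+t^2I)^{-1}-(T^2+t^2I)^{-1}\big]\,dt .$$
Factor $T^2+t^2I=(T+\mathrm itI)(T-\mathrm itI)$. Lemma 1 gives $\|(T^2+t^2I)^{-1}\|_\infty\le C/(1+t^2)$. By a Neumann series, the integrand is $O(\delta/(1+t^2)^2)$. Hence $(\hat B\Sigma)^{1/2}=BH^{-1}+O(\delta)$, and the theorem follows. ∎

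The law needs weak ties. If a group consists of isolated pairs that always infect each other, its influence is $2(1-x)$, where $x$ is its mean infection ratio. The formula gives $\sqrt2\,(1-x)$.

## 4 The SRIM Algorithm

About $m\log m$ outbreaks determine $R$ in the norm $\|\cdot\|_2$. That bound alone is too weak for small budgets, because it allows an error $\sqrt m$ times larger in the total influence of one group. Our algorithm SRIM (**S**quare-**R**oot **I**nfluence **M**aximization) therefore estimates the vector $\pi=H^{-1}\mathbf 1$ separately, in every coordinate. It evaluates the power series of the square root with fresh data for each factor, as [1] does for the inverse. It then fits one model to both estimates.

Given an estimate $\hat x$ of $x$, put $\hat b_i=\hat x_i/(1-\hat x_i)$ and $\hat B=\operatorname{diag}(\hat b)$. Define
$$P=\operatorname{diag}\Big(\sqrt{n_i\hat b_i}\Big),\qquad Q=\operatorname{diag}\Big(\sqrt{n_i/\hat b_i}\Big).$$
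A *pair* of fresh outbreaks gives the vector $\xi=P(\bar X-\bar X')/\sqrt2$. Let $\Gamma=\mathbb E\xi\xi^{\mathsf T}$. Then $\hat B\Sigma=Q^{-1}\Gamma Q$, so
$$\hat B^{-1}(\hat B\Sigma)^{1/2}=P^{-1}\Gamma^{1/2}Q .\tag{8}$$
When $\hat x=x+O(\delta)$, the proof of Theorem 1 bounds $\hat B\Sigma$ and its inverse. So there are constants $\beta>0$ and $\rho<1$, depending only on $L$, such that $W=I-\Gamma/\beta$ has its spectrum in $[0,2\rho-1]$. Write $\sqrt{1-z}=\sum_lt_lz^l$, where $\sum_l|t_l|=2$.

**Algorithm 1.** The SRIM Algorithm

*Input:* outbreak counts, group sizes, the values $s_j$, costs, budget, $L$, $\varepsilon$.
*Output:* a set of seed groups.

1. Set $\delta=c\varepsilon$ and $k_0=\lceil C\log(\mu/\delta)\rceil$. Let $\hat x$ be the mean of $\bar X$ over $C\delta^{-2}\log m$ outbreaks.
2. Let $\hat\Gamma$ be the mean of $\xi\xi^{\mathsf T}\mathbf 1\{|\xi|^2\le m/\delta\}$ over $C\delta^{-2}m\log m$ pairs. Set $\hat R=P^{-1}\hat\Gamma^{1/2}Q$.
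3. Set $\omega_0=Q\mathbf 1$. For $l=1,\dots,k_0$, let $\Gamma_l$ be the mean of $\xi\xi^{\mathsf T}$ over $\kappa_l=\lceil C(m+\rho^l\delta^{-2}\mu\log m)\rceil$ pairs, and set $\omega_l=(I-\Gamma_l/\beta)\omega_{l-1}$.
4. Set $\hat\pi=\sqrt\beta\,P^{-1}\sum_{l=0}^{k_0}t_l\omega_l$.
5. For a matrix $\hat\Lambda$, write $\hat H=\operatorname{diag}(1/(1-\hat x))-\hat\Lambda$ and $\hat h=-\ln(1-\hat x)-\hat\Lambda\hat x$. Minimize $\|\hat H\hat R-I\|_2+\|\hat H\hat\pi-\mathbf 1\|_\infty$ to within $\delta$, over nonnegative self-adjoint $\hat\Lambda$ with row sums at most $L$ and $\hat h\in[1/(2L),2L]^m$.
6. Define $\hat g(S)=\langle\mathbf 1,z^{k_0}-\hat x\rangle$, where $z^0=\hat x$ and $z^{k+1}=f(\hat h+s(S)+\hat\Lambda z^k)$.
7. Run Sviridenko's algorithm on $\hat g$ and return its output.

The batch sizes in line 3 sum to $O(m\log(\mu/\delta)+\delta^{-2}\mu\log m)$. Since $\mu\ge m$, SRIM uses $O(\varepsilon^{-2}\mu\log m)$ outbreaks in all. Line 5 is a convex program over a polytope. With unit-cost real operations, the running time is polynomial in $\mu$ and $1/\varepsilon$.

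**Lemma 5.** *Under the hypotheses of Theorem 1, with probability at least $0.9$,*
$$\|\hat x-x\|_\infty+\|\hat H-H\|_2+\|(\hat H-H)\pi\|_\infty\le C\delta .$$

*Proof.* The proof of Lemma 4 gives $\mathbb E\bar X=x+O(\eta)$. By Hoeffding's inequality, $\hat x=x+O(\delta)$ with probability at least $0.99$. Condition on such an $\hat x$. By Theorem 1, the matrix (8) equals $H^{-1}+O(\delta)$. The error is self-adjoint, so it is also $O(\delta)$ in $\|\cdot\|_2$. By Lemma 2,
$$\|y^{\mathsf T}\xi\|_{L^p}\le Cp^2|y|\qquad(y\in\mathbb R^m,\ p\ge2).\tag{9}$$

*(1) The matrix estimate.* By (9), $\mathbb E|\xi|^4\le Cm^2$. So the truncation in line 2 occurs with probability at most $C\delta^2$. By Cauchy–Schwarz, it changes the mean by at most $C\delta$ in spectral norm.

The matrix Bernstein inequality [17] concerns $\kappa$ independent copies of a positive semidefinite $m\times m$ matrix $Y$ with $|Y|\le y_0$ and $|\mathbb EY^2|\le v_0$. Their mean is within $\delta$ of $\mathbb EY$ except with probability $2m\exp(-c\kappa\delta^2/(v_0+y_0\delta))$. Here $y_0=m/\delta$, and (9) gives $v_0=Cm$. So $|\hat\Gamma-\Gamma|\le C\delta$ with probability at least $0.99$.

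The square root is Lipschitz on symmetric matrices whose eigenvalues are at least $c$. Therefore $\|\hat R-H^{-1}\|_2\le C\delta$.

*(2) The vector estimate.* Put $\zeta_l=\omega_l-W\omega_{l-1}$. Given $\omega_{l-1}$, this is a mean of $\kappa_l$ independent centered vectors. By (9), its conditional expected length is at most $C\sqrt{m/\kappa_l}\,|\omega_{l-1}|\le(1-\rho)|\omega_{l-1}|$. Hence $\mathbb E|\omega_l|\le\rho^l|\omega_0|$. Telescoping gives
$$\sum_{l=0}^{k_0}t_l(\omega_l-W^l\omega_0)=\sum_{l=1}^{k_0}\Phi_l\zeta_l,\qquad\Phi_l=\sum_{k=l}^{k_0}t_kW^{k-l},\qquad|\Phi_l|\le2 .$$

We use Rosenthal's inequality in the form given by Pinelis [14]. The mean of $\kappa$ independent copies of a centered variable $Y$ has $L^p$ norm at most
$$C\big(\sqrt{p/\kappa}\,\|Y\|_{L^2}+p\,\kappa^{1/p-1}\|Y\|_{L^p}\big).$$
Given $\omega_{l-1}$, each coordinate of $\Phi_l\zeta_l$ is such a mean, and (9) gives $\|Y\|_{L^p}\le Cp^4|\omega_{l-1}|$ for all $p\ge2$. Take $p=4+\log m$. Since $\kappa_l\ge m$, we have $p^5\kappa_l^{1/p-1}\le C\kappa_l^{-1/2}$. Passing to the maximum over coordinates costs a factor $m^{1/p}\le e$. Thus
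$$\mathbb E\Big\|\sum_l\Phi_l\zeta_l\Big\|_\infty\le C|\omega_0|\sum_l\rho^l\sqrt{\frac{\log m}{\kappa_l}}\le\frac{C\delta|\omega_0|}{\sqrt\mu}.$$
The terms of the series beyond $k_0$ contribute at most $2\rho^{k_0}|\omega_0|\le\delta|\omega_0|/\sqrt\mu$. Also $|\omega_0|\le C\sqrt n$ and $\|P^{-1}\|_\infty\le C\sqrt{\mu/n}$. By Markov's inequality and (8), $\hat\pi=\pi+O(\delta)$ with probability at least $0.99$.

*(3) The fit.* The true $\Lambda$ is feasible in line 5 and has value $O(\delta)$. So the computed matrix satisfies $\|\hat HH^{-1}-I\|_2\le C\delta$ and $\|\hat H\pi-\mathbf 1\|_\infty\le C\delta$. Since $\|H\|_2\le C$ and $H\pi=\mathbf 1$, the lemma follows. ∎

**Theorem 2.** *For every $L\ge1$ there are $c,C>0$ with the following property. Let $0<\varepsilon<1$. Let the network be reciprocal and $(L,\eta)$-homogeneous with $\eta\log(\mu/\eta)\le c\varepsilon$, and let all $s_j\le L$. Then SRIM uses the counts of at most $C\varepsilon^{-2}\mu\log m$ outbreaks, and with probability at least $0.9$,*
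$$|\hat g(S)-g(S)|\le\tfrac\varepsilon2\,g(S)\qquad\text{for every set }S\text{ of groups}.$$
*On this event, for all costs and budgets, its output has gain at least $1-1/e-\varepsilon$ times the optimum.*

For fully mixed groups, the condition on $\eta$ holds once every group has $C\varepsilon^{-2}\log^2(\mu/\varepsilon)$ members.

*Proof.* Assume the event of Lemma 5. Fix $S$, and write $s=s(S)$ and $d=\langle s,\mathbf 1\rangle$. The results of Sect. 3 apply to the rates $h+ts$ for $0\le t\le1$, and Lemma 1 also applies to the fitted model, with $3L$ in place of $L$.

*(1) The true gain and the mean equation.* Let $x_t,H_t,R_t$ correspond to the rates $h+ts$. Let $y\ge0$ be the increase of $x_t$ from $t=0$ to $t=1$. Differentiating $-\ln(1-x_t)=h+ts+\Lambda x_t$ gives $H_t\dot x_t=s$. Together with (7), this yields
$$g(S)=\int_0^1\langle s,R_t\mathbf 1\rangle\,dt,\qquad\langle\mathbf 1,y\rangle=\int_0^1\langle s,H_t^{-1}\mathbf 1\rangle\,dt .$$
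By Lemma 1 and Theorem 1,
$$cd\le\langle\mathbf 1,y\rangle\le Cd,\qquad|g(S)-\langle\mathbf 1,y\rangle|\le C\eta d .$$
Define $\hat y$ in the same way for the fitted model, whose fixed point without a campaign is $\hat x$. Then $\langle\mathbf 1,\hat y\rangle\le Cd$. All entries of $y$ and $\hat y$ lie in $[0,1]$, so $\|y\|_2^2+\|\hat y\|_2^2\le Cd$.

*(2) The two mean equations.* Let
$$\Psi_i(t)=-\ln\Big(1-\frac t{1-x_i}\Big)-\frac t{1-x_i},$$
and define $\hat\Psi$ with $\hat x$ in place of $x$. The fixed-point equations read $Hy+\Psi(y)=s=\hat H\hat y+\hat\Psi(\hat y)$. Hence
$$H(y-\hat y)+\Psi(y)-\Psi(\hat y)=(\hat H-H)\hat y+\hat\Psi(\hat y)-\Psi(\hat y).\tag{10}$$
For small $\delta$, both $y_i$ and $\hat y_i$ are at most $1-\max(x_i,\hat x_i)-c$. On this range, $0\le\Psi_i'(t)\le Ct$ and $|\hat\Psi_i(t)-\Psi_i(t)|\le C\delta t$.

Take the inner product of (10) with $y-\hat y$. Since $\Psi$ is increasing, Lemmas 1 and 5 give $\|y-\hat y\|_2\le C\delta\sqrt d$. Now take the inner product of (10) with $\pi$:
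$$|\langle\mathbf 1,y-\hat y\rangle|\le\big(\|(\hat H-H)\pi\|_\infty+C\delta\big)\langle\mathbf 1,\hat y\rangle+C\big(\|y\|_2+\|\hat y\|_2\big)\|y-\hat y\|_2\le C\delta d .$$

*(3) Optimization.* By Lemma 1,
$$|\hat g(S)-\langle\mathbf 1,\hat y\rangle|\le Cn(1-c)^{k_0}\|\hat y\|_\infty\le C\mu(1-c)^{k_0}d\le\delta d .$$
Altogether $|\hat g(S)-g(S)|\le C\delta d$, while $g(S)\ge cd$. A small enough constant in $\delta=c\varepsilon$ gives the first claim.

An increasing concave function of a monotone submodular function is monotone submodular. By induction on $k$, every $z_i^k$ in line 6 is monotone submodular in $S$. So is $\hat g$, and $\hat g(\emptyset)=0$. Line 7 therefore achieves the ratio $(1-1/e)\frac{1-\varepsilon/2}{1+\varepsilon/2}\ge1-1/e-\varepsilon$ for $g$. ∎

## 5 Lower Bounds

In this section the groups are fully mixed and have size $N$. A member of $M_j$ infects a member of $M_i$ with probability $f(\Lambda_{ij}/N)$. The matrix $\Lambda$ need not be symmetric. Its row sums are below $1$, and all $h_i>0$. Then $z\mapsto f(h+\Lambda z)$ is a contraction, and we define $x$, $B$ and $H$ as before.

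Given the counts, the infected members of each group form independent uniformly random subsets. Individual statuses therefore add no information, and our bounds also hold for algorithms that see them.

### 5.1 The Distribution of the Counts

Here $m$, $\Lambda$ and $h$ are fixed and $N\to\infty$. The proof uses the closed-set view of reachability that underlies cycle and cluster popping [8].

**Lemma 6.** *Write $\alpha=h+\Lambda z$. For every possible value $z$ of $\bar X$,*
$$\Pr(\bar X=z)=\Theta_N(z)\prod_i\Pr\big(\operatorname{Bin}(N,f(\alpha_i))=Nz_i\big),\qquad0\le\Theta_N\le1 .$$
*Uniformly on a neighborhood of $x$, we have $\Theta_N=\Theta+O(1/N)$, where*
$$\Theta(z)=\det\Big(I-\operatorname{diag}\Big(\frac{z_i}{e^{\alpha_i}-1}\Big)\Lambda\Big)>0.$$

*Proof.* Use independent directed live edges. Add a loop of probability $f(\Lambda_{ii}/N)$ at each member of $M_i$, which does not change the outcome.

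Fix a set $K$ with counts $Nz$. The *sources* of an individual are its seed coin, if open, and its live edges from $K$. A member of $M_i$ has a source with probability $f(\alpha_i)$, independently of the others. The final set is $K$ exactly when the individuals with a source are those of $K$, and all of them are reached from seeds within $K$. This gives the formula. The factor $\Theta_N$ is the probability that all of $K$ is reached, given that each member has a source. We work under this conditioning.

Call a cycle *closed* if the only source of each of its vertices is the edge from its predecessor. The only source of $v\in M_i$ is the edge from $u\in M_j$ with probability
$$T_{vu}=\frac{e^{\Lambda_{ij}/N}-1}{e^{\alpha_i}-1}.$$
Distinct closed cycles are disjoint. By inclusion–exclusion, there is none with probability $\det(I-T)$. Since $T$ is constant on blocks, this reduces to an $m\times m$ determinant, equal to $\Theta(z)+O(1/N)$. Also $\Theta(x)=\det(I-\operatorname{diag}(1-x)\Lambda)>0$.

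A closed cycle is never reached. Conversely, suppose some vertex is unreached and there is no closed cycle. Among the unreached vertices, take a strongly connected component with no entering edge. It has more edges than vertices, so it contains a cycle with an ear. Such a subgraph consists of a directed path on some number $k$ of vertices and two further edges among them, one into the first vertex and one out of the last.

A given set of edges is live with probability at most the product of $\Lambda_{ij}/(Nf(\alpha_i))$ over those edges. Near $x$, the matrix with entries $\Lambda_{ij}z_j/f(\alpha_i)$ is close to $\operatorname{diag}(x)^{-1}\Lambda\operatorname{diag}(x)$. So its $k$-th powers are uniformly $O(\rho^k)$ for some $\rho<1$. The expected number of these subgraphs is therefore $O(\sum_kN\rho^k\,k^2N^{-2})=O(1/N)$. ∎

We record three consequences. First, contraction gives $|z-f(\alpha)|\ge c|z-x|$. So the probability in Lemma 6 is at most $e^{-cN|z-x|^2}$, with a further factor $CN^{-m/2}$ near $x$ by Stirling's formula. Hence $\bar X$ leaves any fixed neighborhood of $x$ with exponentially small probability, and
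$$\mathbb E|\bar X-x|^p=O(N^{-p/2})\qquad\text{for each fixed }p\ge1.\tag{11}$$

Second, spread $\sqrt N(\bar X-x)$ uniformly over its lattice cell. By Stirling's formula, its density converges pointwise to the centered Gaussian density with covariance $H^{-1}BH^{-\mathsf T}$. By Scheffé's lemma it converges in total variation.

Third, (11) also applies to the rates $h+s(S)$. So $g(S)/N\to\sum_iy_i$, where
$$y_i=(1-x_i)\,f\big(s(S)_i+(\Lambda y)_i\big).\tag{12}$$

### 5.2 Reciprocal Networks

**Theorem 3.** *Let $0<\gamma\le1/2$ and $L=2/\gamma^2$. There are $c>0$ and $m_0$, depending only on $\gamma$, such that the following holds for all $m\ge m_0$, $0<\tau\le1$ and $N\ge N_0(m,\gamma,\tau)$. For any algorithm that sees at most $c\tau^{-2}m\log m$ outbreaks, there is a reciprocal $(L,(N-1)^{-1/2})$-homogeneous instance, with $m$ groups of size $N$, on which it fails to reach the ratio $(1+\tau/(9\gamma))^{-1}$ with probability at least $1/2$.*

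*Proof.* Take $k=\lfloor m/2\rfloor$ core groups and $k$ candidate groups. Any remaining group is isolated. Candidates cost $1$, the other groups cost $2$, the budget is $1$, and all $s_j=\ln2$.

Set $\Lambda_{ij}=(1-\gamma)/k$ within the core. In instance $J$, candidate $J$ has $\Lambda_{iJ}=\Lambda_{Ji}=\tau/(2k)$ for every core group $i$. All other entries are zero. For large $k$ the row sums are at most $1-\gamma/2$. Choose
$$h_i=-\ln(1-\gamma)-\gamma(\Lambda\mathbf 1)_i\in[\gamma^2/2,\,2\gamma].$$
Then $x=\gamma\mathbf 1$ in every instance.

By (12), an isolated candidate has limiting gain $(1-\gamma)/2$ in units of $N$. Suppose $J$ is selected instead. Then $y_J\ge(1-\gamma)/2$, and the common core value $y_*$ satisfies
$$-\ln\Big(1-\frac{y_*}{1-\gamma}\Big)=(1-\gamma)y_*+\frac{\tau y_J}{2k}.$$
The left side is at least $y_*$, so $y_*\le1/(2k\gamma)$. For large $k$ the left side is then at most $(1+3\gamma)y_*$, which gives $ky_*\ge\tau y_J/(8\gamma)$. So for large $N$, the stated ratio requires identifying $J$.

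Compare instance $J$ with the instance in which no candidate is attached. Their limiting Gaussian laws have precision matrices of the form $\frac{1-\gamma}{\gamma}H^2$, with eigenvalues between two positive constants depending only on $\gamma$. The two matrices $H$ have squared Frobenius distance $\tau^2/(2k)$. So the Kullback–Leibler divergence is at most $C\tau^2/k$.

By Fano's inequality, $\kappa$ Gaussian samples identify a uniformly random $J$ with probability at most $(C\kappa\tau^2/k+\ln2)/\ln k\le1/3$. By convergence in total variation, $\kappa$ outbreaks identify it with probability at most $1/2$ when $N$ is large. ∎

Taking $\tau=1$ and $\gamma$ small shows that every constant ratio needs $\Omega(m\log m)$ outbreaks, for a suitable constant $L$. Taking $\gamma=1/2$ and $\tau=14\varepsilon\le1$ shows that predicting all gains within $1\pm\varepsilon$ needs $\Omega(\varepsilon^{-2}m\log m)$. This matches Theorem 2.

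### 5.3 Directed Networks

**Theorem 4.** *For every $\varrho\in(0,1]$ there are $m$ and $c>0$ such that, for all large $N$, there are two directed fully mixed instances with $m$ groups of size $N$ and the following property. Any algorithm that sees at most $cN^2$ outbreaks has, on one of them, gain below $\varrho$ times the optimum with probability at least $0.45$. In both instances, all row sums of $\Lambda$ are at most $1/2$, and every individual is a spontaneous seed with the known probability $1/10$.*

*Proof.* Take four groups indexed by $\mathbb Z_4$, and a small $\lambda\le1/8$. Define
$$\Lambda^\pm_{i,i}=\Lambda^\pm_{i,i+2}=\lambda,\qquad\Lambda^\pm_{i,i\mp1}=2\lambda,\qquad\Lambda^\pm_{i,i\pm1}=0 .$$
Add $\lceil\lambda^{-2}\rceil$ follower groups $j$, with $\Lambda^\pm_{j,0}=1/2$ and no other entries. Groups $1$ and $3$ cost $1$, the others cost $2$, the budget is $1$, and all $s_j=\ln2$.

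*(1) The direction decides the gain.* Apply (12) to $\Lambda^+$. Selecting group $3$ gives $y_3=\Omega(1)$ and $y_0=\Omega(\lambda)$. Each follower then has $y_j=\Omega(\lambda)$, so $\sum_iy_i=\Omega(1/\lambda)$.

Selecting group $1$ gives $y_0,y_2,y_3\le4\lambda$. Since $\Lambda^+_{0,1}=0$, it follows that $y_0\le16\lambda^2$. Each follower then has $y_j\le8\lambda^2$, so $\sum_iy_i\le20$.

Under $\Lambda^-$ the two groups exchange roles. For small $\lambda$ and large $N$, the ratio $\varrho$ therefore requires identifying the sign.

*(2) The data hide the direction.* Given the first four counts, the followers have the same law in both instances, so we discard them. Let $p^\pm$ be the laws of the four infection ratios. They have the same fixed point $x$, which is a multiple of $\mathbf 1$.

For $z$ near $x$, put $u=z_0-z_2$, $v=z_1-z_3$ and $\bar\alpha=\ln(10/9)+\lambda\sum_iz_i$. Then
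$$\alpha^\pm=\bar\alpha\mathbf 1\pm\lambda\,(-v,\,u,\,v,\,-u).$$
Let $\psi(t)=\ln(e^t-1)$. The logarithm of the $i$-th binomial factor in Lemma 6 is $\ln\binom N{Nz_i}+N(z_i\psi(\alpha_i)-\alpha_i)$. Since $\sum_i\alpha_i^+=\sum_i\alpha_i^-$, these factors contribute
$$Nv\big[\psi(\bar\alpha+\lambda u)-\psi(\bar\alpha-\lambda u)\big]-Nu\big[\psi(\bar\alpha+\lambda v)-\psi(\bar\alpha-\lambda v)\big]$$
to $\ln(p^+/p^-)$. The brackets are odd in $u$ and $v$ respectively, and the two leading terms $2N\lambda uv\,\psi'(\bar\alpha)$ cancel. What remains is $O(N|z-x|^4)$.

The smooth functions $\Theta^\pm$ are invariant under cyclic shifts, so their gradients at $x$ are multiples of $\mathbf 1$. The reflection $i\mapsto-i$ exchanges them, so they agree along the line through $x$ in direction $\mathbf 1$. Their values and gradients at $x$ are thus equal. By Lemma 6,
$$\Big|\ln\frac{p^+(z)}{p^-(z)}\Big|\le C\big(N|z-x|^4+|z-x|^2+N^{-1}\big)$$
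near $x$. Now use $(\sqrt p-\sqrt q)^2\le\max(p,q)\ln^2(p/q)$, the moments (11), and the exponentially small tails. We obtain
$$\sum_z\Big(\sqrt{p^+(z)}-\sqrt{p^-(z)}\Big)^2=O(N^{-2}).$$
Squared Hellinger distance is subadditive over independent samples. So the laws of $\kappa$ outbreaks have total variation distance $O(\sqrt\kappa/N)$. This is at most $0.1$ for $\kappa\le cN^2$, and then every test errs with probability at least $0.45$ on one of the instances. ∎

## 6 Conclusion

For homogeneous groups with weak reciprocal ties and constant-rate spontaneous seeding, association determines influence through a matrix square root. With groups of comparable size, $\Theta(m\log m)$ outbreaks are then necessary and sufficient for budgeted group-level influence maximization, whatever the population. With directed ties, the number of outbreaks can grow at least quadratically in the group size. Our results do not cover campaigns run without spontaneous seeding. We also do not know whether $O(N^2)$ outbreaks always suffice for a fixed number of directed groups.
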